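# Necessary and Sufficient Conditions on the Kernel Distribution for Strong Convergence of Generalized L-Statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $H_{\mathbf n}$ be the empirical df of U-statistic structure generated by a nonnegative kernel with df $H$, and let $L$ be an L-functional with an arbitrary finite nonnegative weight measure. We assume that $L(H)$ is finite and that the weight measure has no atom at a jump of $H^{-1}$. We then find explicit conditions which are necessary and sufficient for $L(H_{\mathbf n})\to L(H)$ to hold almost surely for all kernels of a given degree with df $H$. They replace the Hölder-type sufficient conditions of Helmers, Janssen and Serfling. Any number of samples is allowed, provided that each sample size is bounded by a fixed power of the smallest. For a given number of samples, the degree matters only through whether some sample enters the kernel more than once. The case of one sample and degree one gives an exact criterion for ordinary L-statistics. We also solve the corresponding problem for stationary ergodic sequences with a given marginal.

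## 1. Introduction

Take $c\ge1$ independent i.i.d. sequences $X_1^{(a)},X_2^{(a)},\dots$, $1\le a\le c$, and a measurable real kernel $h$ with $m_a\ge1$ arguments from the $a$-th sequence. Let $H$ be the df of one value of $h$. For $\mathbf n=(n_1,\dots,n_c)\ge\mathbf m=(m_1,\dots,m_c)$, let $H_{\mathbf n}(y)$ be the proportion of kernel values not exceeding $y$, where the arguments from the $a$-th sequence run over all ordered $m_a$-tuples of distinct indices up to $n_a$. We call $h$, together with the sampling distributions, a *model of degree $\mathbf m$ for $H$*.

Write $\mathbf 1=(1,\dots,1)$, $|\mathbf n|=n_1\cdots n_c$ and $N=\min_a n_a$. A number $B>1$ is fixed, and unless stated otherwise limits are taken as $N\to\infty$ within

$$\mathcal N=\{\mathbf n:\ \max_a n_a\le N^B\}.\tag{1.1}$$

For $c=1$ this is no restriction.

Generalized L-statistics were introduced by Serfling (1984) and extended by Janssen et al. (1984). Their basic form is

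$$\int_0^1 g\circ H_{\mathbf n}^{-1}(t)\,J_{\mathbf n}(t)\,d\mu(t).\tag{1.2}$$

Helmers, Janssen and Serfling (1988), henceforth HJS, proved a strong law for (1.2) when $c=1$ and $\mu$ is Lebesgue measure plus finitely many atoms. Like van Zwet (1980), whose theorem they extend, they require the scores to be bounded in $L_p$ and $g\circ H^{-1}$ to lie in the conjugate space $L_q$. They only sketched the multi-sample case.

Gilat and Helmers (1997) and Aaronson et al. (1996) gave strong laws for dependent data. For ordinary L-statistics with scores of power type near the endpoints, Mason (1982) and Norvaiša (1994) obtained necessary as well as sufficient conditions. For U-statistics themselves, see Hoeffding (1961), Sen (1977), McConnell (1987) and Latała and Zinn (2000). We know of no earlier criterion for arbitrary weights, even when $c=m=1$.

The hypotheses of HJS involve the model only through $H$. Here we find the weakest hypothesis of this kind. Theorem 3.1 treats nonnegative kernels and an arbitrary finite measure $\mu$, assuming that the limit is finite and that $\mu$ has no atom at a jump of $H^{-1}$. Its corollaries treat real kernels, transformations $g$ and varying scores. The conditions are exact for the class of all models of degree $\mathbf m$ for $H$. Unless $c=m=1$, a particular model may obey the strong law without them.

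The degree already matters for very regular data. Take two samples, $d\mu=(1-t)^{-1/2}dt$, and $1-H(x)\sim x^{-2}(\log x)^{-b}$. The parameter is finite when $b>2$, and then the strong law holds for every kernel of degree $(1,1)$. It holds for every kernel of degree $(2,1)$ if and only if $b>3$.

As in Wellner (1977) and HJS, the probabilistic tools are developed separately (Sect. 2). The criterion and its applications are in Sect. 3, and the proof is in Sect. 4. Sufficiency rests on affine majorants of the weight function, a device from the theory of superposition operators, which Norvaiša (1994) applied to L-statistics. For necessity we construct kernels in which one exceptional tuple of observations produces large values on many scales at once.

## 2. Glivenko-Cantelli Results and Maximal Inequalities

Put $S=1-H$ and $S_{\mathbf n}=1-H_{\mathbf n}$. In this section, constants $C$ depend only on $\mathbf m$.

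**Lemma 2.1.** *With probability 1, $\|H_{\mathbf n}-H\|_\infty\le N^{-1/3}$ for all but finitely many $\mathbf n\in\mathcal N$.*

*Proof.* Theorem 2.1\* of HJS states that, with $k=\min_a[n_a/m_a]$,

$$P\{\|H_{\mathbf n}-H\|_\infty>y\}\le(1+Ck^{1/2}y)e^{-2ky^2},\qquad y>0.$$

At most $N^{Bc}$ elements of $\mathcal N$ have minimum $N$, so the Borel-Cantelli lemma applies. □

The next bound is a standard consequence of Doob's inequality.

**Lemma 2.2.** *Let $Z_{\mathbf n}$ be a $c$-sample U-statistic with nonnegative kernel and mean $z$. For integers $\ell\ge1$ and for $y>0$,*

$$P\Big\{\max_{n_1,\dots,n_c\le2^\ell}Z_{\mathbf n}>y\Big\}\le C\ell^{c-1}z/y .$$

*Proof.* Round $n_2,\dots,n_c$ up to powers of 2. The sum defining $Z_{\mathbf n}$ does not decrease, and its normalizing constant grows by a factor of at most $4^{m_2+\dots+m_c}$. There are at most $(\ell+1)^{c-1}$ rounded vectors. For each of them, given the samples $2,\dots,c$, we have a one-sample U-statistic, which is a reverse martingale in $n_1$. Apply Doob's inequality and sum. □

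In degree $\mathbf 1$, one factor $\ell$ can be saved by setting aside the kernel values that share no observation with one another. Call an index vector $\mathbf i\le\mathbf n$ a *hit* at level $x$ if its kernel value exceeds $x$. Let $R_{\mathbf n}(x)$ be the largest number of hits no two of which agree in any coordinate. Such hits involve independent observations, so a union bound gives

$$P\{R_{\mathbf n}(x)\ge r\}\le\frac{(|\mathbf n|S(x))^r}{r!},\qquad r=1,2,\dots\tag{2.1}$$

This is the disjointness lemma of Erdős and Tetali (1990). The right side is at most $2^{-r}$ when $r\ge6|\mathbf n|S(x)$. The passage to sections in the next proof is related to their sunflower argument and to the method of Latała and Zinn (2000).

**Lemma 2.3.** *Let $\mathbf m=\mathbf 1$ and $\ell\ge1$. For $n_1,\dots,n_c\le2^\ell$ there are r.v.'s $Y_{\mathbf n}(x)\ge0$, nonincreasing in $x$, such that*

$$S_{\mathbf n}(x)\le R_{\mathbf n}(x)/|\mathbf n|+Y_{\mathbf n}(x),\tag{2.2}$$

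*and such that, for any finitely many levels $x_i$ and coefficients $\alpha_i\ge0$,*

$$P\Big\{\max_{\mathbf n}\sum_i\alpha_iY_{\mathbf n}(x_i)>y\Big\}\le C\ell^{c-2}y^{-1}\sum_i\alpha_iS(x_i),\qquad y>0.\tag{2.3}$$

*Proof.* For $c=1$ take $Y_{\mathbf n}=0$. Otherwise let $\Lambda$ be a nonempty proper subset of $\{1,\dots,c\}$, with complement $\Lambda'$. Fix the values $z$ of the arguments in $\Lambda$. Let $R^\Lambda_{\mathbf n}(z)$ be the analogue of $R_{\mathbf n}(x)$ for the kernel $h(z,\cdot)$ and the samples in $\Lambda'$, and put $p(z)=P\{h(z,\cdot)>x\}$. Define

$$\Gamma^\Lambda(z)=\max_{\mathbf n}\frac{R_{\mathbf n}^\Lambda(z)\,1\{R_{\mathbf n}^\Lambda(z)\ge2\}}{\prod_{a\in\Lambda'}n_a}.$$

Average $\Gamma^\Lambda$ over the $\prod_{a\in\Lambda}n_a$ observed values of $z$, and let $Y_{\mathbf n}(x)$ be the sum of these averages over $\Lambda$. It is nonincreasing in $x$.

To each hit assign a set of coordinates which is maximal, under inclusion, among the sets on which it agrees with another hit. Assign the empty set if it shares no coordinate with another hit. At most $R_{\mathbf n}(x)$ hits receive the empty set.

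Now consider the hits which receive a given $\Lambda\ne\emptyset$ and have given indices in $\Lambda$. By maximality they differ pairwise in every coordinate of $\Lambda'$, so there are at most $R^\Lambda_{\mathbf n}(z)$ of them. If there is at least one, then this hit and the hit with which it agrees show that $R_{\mathbf n}^\Lambda(z)\ge2$. This proves (2.2).

At the cost of a factor $2^c$, we may restrict the maximum defining $\Gamma^\Lambda$ to powers of 2. Write $R=R^\Lambda_{\mathbf n}(z)$ and $\lambda=p(z)\prod_{a\in\Lambda'}n_a$. Then

$$R\,1\{R\ge2\}\le6\lambda+R\,1\{R\ge\max(2,6\lambda)\}.$$

By (2.1), the last term has expectation at most

$$\sum_{r\ge\max(2,6\lambda)}r\lambda^r/r!\le2\min(\lambda^2,1).$$

Division by $\prod_{a\in\Lambda'}n_a$ turns this bound into $2p(z)\min(\lambda,\lambda^{-1})$. The possible values of $\lambda$ form a geometric progression, and each occurs at most $(\ell+1)^{|\Lambda'|-1}$ times. Hence $E\Gamma^\Lambda(z)\le C\ell^{|\Lambda'|-1}p(z)$.

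Given the samples in $\Lambda'$, the contribution of $\Lambda$ to $\sum\alpha_iY_{\mathbf n}(x_i)$ is a U-statistic in $|\Lambda|$ samples. Apply Lemma 2.2 conditionally and take expectations. Since $(|\Lambda|-1)+(|\Lambda'|-1)=c-2$, summing over $\Lambda$ gives (2.3). □

**Lemma 2.4.** *There is $\gamma>0$ such that, for large $k$, at least $\gamma k^{c-1}2^k$ vectors $\mathbf n\in\mathcal N$ satisfy $2^{k-1}<|\mathbf n|\le2^k$.*

*Proof.* Put $M=2^k$ and choose $\tau>0$ with $1+\tau<B(1-(c-1)\tau)$. Let $n_2,\dots,n_c$ range over $[M^{1/c},M^{(1+\tau)/c}]$, and call their product $\Pi$. For large $M$, the interval $(M/(2\Pi),M/\Pi]$ contains at least $M/(3\Pi)$ integers $n_1$, and each gives a vector in $\mathcal N$. Sum over $n_2,\dots,n_c$. □

*Remark 2.1.* Three facts will be used in constructing models.

(i) A kernel may ignore arguments without changing $H_{\mathbf n}$. Observations may be vectors, since these can be coded by real numbers.

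(ii) Let $h_0$ have df $H_0$, and attach an independent uniform coordinate $\zeta$ to every observation. Reading $\zeta$ from the first argument, put

$$U=H_0(h_0-)+\zeta\,[H_0(h_0)-H_0(h_0-)].$$

Then $U$ is uniform and $h_0=H_0^{-1}(U)$ a.s. In particular, if $H_0\ge H$, the kernel $H^{-1}(U)$ has df $H$ and is a.s. at least $h_0$.

(iii) If the $\xi_i^{(a)}$ are independent and uniform, then the sums $\xi_{\mathbf n}=\sum_a\xi^{(a)}_{n_a}\pmod 1$ are uniform and pairwise independent. The second Borel-Cantelli lemma holds for pairwise independent events (Erdős and Rényi (1959)).

## 3. The Strong Law for Generalized L-Statistics

We first treat one tail. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and constant on $[1,\infty)$, with $\psi(0+)=0$. For a df $G$ on $[0,\infty)$ put

$$L(G)=\int_0^\infty\psi(1-G(x))\,dx.\tag{3.1}$$

If $\mu$ is a finite measure on $(0,1)$ and $\psi(s)=\mu((1-s,1))$, then $L(G)=\int G^{-1}d\mu$, where $G^{-1}(t)=\inf\{x:G(x)\ge t\}$.

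**Assumptions (3.2).** *The df $H$ is concentrated on $[0,\infty)$, $L(H)<\infty$, and $\psi$ is continuous at $S(x)$ for almost every $x$ with $S(x)<1$.*

The last requirement says that $\mu$ has no atom at a jump of $H^{-1}$. It corresponds to (3.8.c) of HJS.

The criterion is expressed through the dyadic quantiles of $H$ and their spacings,

$$x_i=\inf\{x\ge0:S(x)\le2^{-i}\},\qquad w_i=x_{i+1}-x_i,\qquad i\ge0.$$

Thus $[x_i,x_{i+1})=\{x\ge0:2^{-i-1}<S(x)\le2^{-i}\}$. With $I_j=\{i:2^j\le i<2^{j+1}\}$, define

$$f_i(v)=\min\{1,\,w_i\psi(2^{-i}v)\},\qquad \Theta_j(u)=\sum_{i\in I_j}\sup_{v\ge1}\frac{f_i(uv)}{v},\tag{3.3}$$

$$u_j(\varepsilon)=\inf\{u\ge1:\Theta_j(u)>\varepsilon\}.\tag{3.4}$$

We use the conventions $\inf\emptyset=\varepsilon/0=\infty$ and $S(\infty)=0$.

**Conditions (3.5).**

$$\rho(n):=\int_{\{x\ge0:\,S(x)\ge1/n\}}\Big[\psi\big(S+\sqrt{S/n}\,\big)-\psi(S)\Big]dx\to0,\qquad n\to\infty;\tag{F}$$

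$$\sum_{k\ge1} k^{c-1}2^k\,S\big(\varepsilon/\psi(2^{-k})\big)<\infty\quad\text{for every }\varepsilon>0;\tag{M$_c$}$$

$$\sum_{j\ge0} 2^{(d-1)j}/u_j(\varepsilon)<\infty\quad\text{for every }\varepsilon>0.\tag{G$_d$}$$

Condition (F) controls the effect of ordinary sampling fluctuations on an irregular $\psi$. By dominated convergence it holds whenever $\int_0^\infty\psi(2S)\,dx<\infty$, and in particular whenever $\psi(2s)=O(\psi(s))$. Condition (M$_c$) controls the largest kernel value. Condition (G$_d$) controls a group of large values caused by one exceptional $d$-tuple of observations. Since $u_j(\varepsilon)\ge1$, condition (G$_0$) always holds.

**Theorem 3.1.** *Under Assumptions (3.2), consider the statement*

$$L(H_{\mathbf n})\to L(H)\ \text{ a.s., in every model of degree $\mathbf m$ for $H$,}\tag{3.6}$$

*the limit being taken within the set (1.1).*

(i) *If $\mathbf m\ne\mathbf 1$, then (3.6) holds if and only if* (F) *and* (G$_c$) *hold.*

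(ii) *If $\mathbf m=\mathbf 1$, then (3.6) holds if and only if* (F), (M$_c$) *and* (G$_{c-1}$) *hold.*

*In particular, the ordinary L-statistic of an i.i.d. sample from $H$ converges a.s. to $L(H)$ if and only if* (F) *and* (M$_1$) *hold.*

We prove the theorem in Sect. 4. In applications a single series often suffices. Put $\theta_i=\sup_{v\ge1}f_i(v)/v$.

**Corollary 3.1.** *Under Assumptions (3.2), statement (3.6) holds in every degree if*

$$\sum_{i\ge1} i^{c-1}\theta_i<\infty.\tag{3.7}$$

*If $c=1$ and $\psi$ is concave, then (3.7) is automatic.*

*Proof.* We have $\Theta_j(u)\le u\Theta_j(1)$, so $1/u_j(\varepsilon)\le\Theta_j(1)/\varepsilon$, and (G$_c$) follows. Since $f_i(2)\le2\theta_i$, we also have $\int\psi(2S)\,dx<\infty$, which gives (F). Apply Theorem 3.1(i), using Remark 2.1(i) for degree $\mathbf 1$. For concave $\psi$,

$$\theta_i\le w_i\psi(2^{-i})\le2\int_{x_i}^{x_{i+1}}\psi(S)\,dx.\qquad\square$$

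**Examples 3.1**

*Weights of power type.* Assume (3.2), and let $\psi(s)/s^{1/r}$ be bounded away from $0$ and $\infty$ on $(0,1]$, where $r>0$. This includes $d\mu=(1-t)^{1/r-1}dt$. Condition (F) holds. The other conditions are unaffected by bounded factors in $\psi$, so we may compute with $\psi(s)=\min(s,1)^{1/r}$. Condition (M$_c$) becomes

$$E\,h^r(\log^+h)^{c-1}<\infty.\tag{3.8}$$

By Remark 2.1(i), it is necessary for (3.6) in every degree.

(i) *If $r\le1$, then (3.6) is equivalent to (3.8).* Indeed, $\min(1,y)\le y^r$ gives $\theta_i\le2^{-i}x_{i+1}^r$. The terms of (3.7) with $x_{i+1}^r\le2^{i/2}$ are summable. For the others $i=O(\log x_{i+1})$, and they are summable by (3.8), because $x_{i+1}=H^{-1}(1-2^{-i-1})$.

(ii) *If $r>1$ and $d\ge1$, then* (G$_d$) *is equivalent to*

$$\sum_j2^{(d-1)j}\sigma_j^{\,r}<\infty,\qquad \sigma_j=\sum_{i\in I_j}2^{-i/r}w_i.\tag{3.9}$$

Here the suprema in (3.3) are attained at $v=1$. For $\varepsilon<1$ and $u\le2^{2^j}$, the inequality $\Theta_j(u)>\varepsilon$ therefore means $u^{1/r}\sigma_j>\varepsilon$. Thus $1/u_j(\varepsilon)$ differs from $\min\{1,(\sigma_j/\varepsilon)^r\}$ by at most $2^{-2^j}$.

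(iii) Let $r>1$ and $S(x)\sim x^{-r}(\log x)^{-b}$. Then $L(H)<\infty$ means $b>r$, and $\sigma_j$ is of exact order $2^{j(1-b/r)}$. For such $b$, statement (3.6) holds precisely in the following ranges.

| Samples | Degree | Range |
|---|---|---|
| $c=1$ | any | $b>r$ |
| $c\ge2$ | $\mathbf m=\mathbf 1$ | $b>\max(c,\ r+c-2)$ |
| $c\ge2$ | $\mathbf m\ne\mathbf 1$ | $b>r+c-1$ |

We claim no novelty for these examples when $c=m=1$, which is the setting of Mason (1982) and Norvaiša (1994). For $r=1$, (3.8) is the familiar moment condition of Smythe (1973) and Sen (1977). □

**Example 3.2**

*The degree also matters for one sample.* For $l\ge2$ put $t_l=2^{-l^2}$. Let $S=t_l$ on consecutive intervals of length $1/(lt_l)$, starting at $0$, and let $\psi(s)=\max\{t_l:4t_l\le s\}$ for $s>0$. Since $\psi(t_l)=\psi(2t_l)=t_{l+1}$, Assumptions (3.2) hold and $\rho(n)=0$.

For large $l$ we have $S(\varepsilon/t_l)\le t_{l+1}$. The terms of (M$_1$) with $\psi(2^{-k})=t_l$ therefore sum to at most $t_{l+1}/t_l$, and (M$_1$) holds. On the other hand,

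$$\Theta_j(4)\ge\sum_{l^2\in I_j}1/l\to\tfrac12\log2,$$

so (G$_1$) fails. The ordinary L-statistic is strongly consistent, but for some kernel of degree 2 with the same df the generalized L-statistic is not. □

We now return to (1.2). Let $\mu$ be a finite measure on $(0,1)$, let $1\le q<\infty$ and $p^{-1}+q^{-1}=1$, and let $g_0$ be continuous and nondecreasing. For a real kernel $h$ with df $H$, let $H_\pm$ be the df of $(g_0^\pm(h))^q$, where $g_0^\pm$ are the positive and negative parts of $g_0$. Put $\psi_+(s)=\mu((1-s,1))$ and $\psi_-(s)=\mu((0,s])$.

**Corollary 3.2.** *Suppose that $g_0\circ H^{-1}\in L_q(\mu)$ and that $H^{-1}$ is continuous $\mu$-a.e. The following are equivalent.*

(i) *Both pairs $(\psi_\pm,H_\pm)$ satisfy the conditions of Theorem 3.1 for degree $\mathbf m$.*

(ii) *In every model of degree $\mathbf m$ for $H$, with probability 1,*

$$\int\big(g\circ H_{\mathbf n}^{-1}-g\circ H^{-1}\big)J_{\mathbf n}\,d\mu\to0\tag{3.10}$$

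*simultaneously for all continuous $g=O(1+|g_0|)$ and all families $\{J_{\mathbf n}\}$ bounded in $L_p(\mu)$.*

*Proof.* By Fubini's theorem, the statistics (3.1) belonging to the two pairs are $\int(g_0^\pm)^q\circ H_{\mathbf n}^{-1}d\mu$, and the hypotheses give (3.2) for both. By Remark 2.1(ii), every model for $H_+$ or $H_-$ arises from a model for $H$, with kernel $H^{-1}(U)$ or $H^{-1}(1-U)$ respectively. So (i) says that in every model these two integrals converge a.s. to their values at $H$.

By duality, (ii) says that $g\circ H_{\mathbf n}^{-1}\to g\circ H^{-1}$ in $L_q(\mu)$ for all the indicated $g$. Taking $g=g_0$ gives (i). Conversely, Lemma 2.1 shows that with probability 1, $H_{\mathbf n}^{-1}\to H^{-1}$ $\mu$-a.e. Hence (ii) follows from (i) by the dominated convergence theorem with convergent majorants. □

For one sample we can also allow Borel functions $g$ with no monotone envelope. A star denotes decreasing rearrangement on $(0,1)$.

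**Corollary 3.3.** *Let $c=1$, let $d\mu=J\,dt$ with $J\ge0$ integrable, and let $g$ be Borel measurable. If $\int_0^1(|g\circ H^{-1}|^q)^*J^*dt<\infty$, then in every model for $H$, with probability 1, (3.10) holds for all $\{J_n\}$ bounded in $L_p(\mu)$.*

*Proof.* With probability 1, $g\circ H_n^{-1}\to g\circ H^{-1}$ in Lebesgue measure. This is van Zwet's application of Luzin's theorem, carried out for $H_n$ in the proof of Corollary 4.1 of HJS.

Put $\phi_b=|g|^q1\{|g|>b\}$ for integers $b$. Apply Corollary 3.1 to the kernel $\phi_b(h)$ and the concave function $\psi(s)=\int_0^{s\wedge1}J^*dt$. Together with the Hardy-Littlewood inequality, this gives a.s.

$$\limsup_n\int\phi_b\circ H_n^{-1}\,d\mu\le\int_0^1(\phi_b\circ H^{-1})^*J^*dt.$$

The right side tends to 0 as $b\to\infty$. Hence $g\circ H_n^{-1}\to g\circ H^{-1}$ in $L_q(\mu)$. □

*Remark 3.1.* (i) For $J=1$, Corollary 3.3 is the strong law of HJS for the absolutely continuous part of the weights, in the untrimmed case with $q<\infty$. The scope is now strictly larger. For example, no conjugate exponents cover the score $(1-t)^{-1/2}$ with $S(x)\sim x^{-2}(\log x)^{-3}$, or the score $1-t$ with $S(x)\sim1/x$. Examples 3.1 cover both for one sample.

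(ii) HJS also consider the nested functionals $T(G)=\int g(\int G^{-1}dM_t)\,dK(t)$. Suppose that $f\mapsto(\int f\,dM_t)_t$ is a bounded operator from $L_q(\mu)$ to $L_r(|K|)$, where $1\le r<\infty$, and that $g$ is continuous and $O(1+|x|^r)$. Then $T$ is continuous under $L_q(\mu)$-convergence of quantile functions. Under the hypotheses and condition (i) of Corollary 3.2, with $g_0(x)=x$, we thus get $T(H_{\mathbf n})\to T(H)$ a.s. Their boundedness hypothesis (3.15) is not needed for this.

## 4. Proof and Extensions

Constants may now depend on $\mathbf m$ and $B$. Put $\ell_j=\lceil8B\rceil2^j$. Condition (G$_d$) enters through the following lemma, in which maxima are taken over $n_1,\dots,n_c\le2^{\ell_j}$.

**Lemma 4.1.** *Assume* (G$_d$) *with $d\ge1$. Let the r.v.'s $V_{i,\mathbf n}\ge0$ satisfy, for all $j$, all $\alpha_i\ge0$ and all $y>0$,*

$$P\Big\{\max_{\mathbf n}\sum_{i\in I_j}\alpha_iV_{i,\mathbf n}>y\Big\}\le C2^{(d-1)j}y^{-1}\sum_{i\in I_j}\alpha_i.\tag{4.1}$$

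*Then $\max_{\mathbf n}\sum_{i\in I_j}w_i\psi(2^{-i}V_{i,\mathbf n})\to0$ a.s. as $j\to\infty$.*

*Proof.* Fix $0<\varepsilon<1/2$ and put $u_j=\min\{u_j(\varepsilon)/2,\,2^{dj}\}$. Then $\sum2^{(d-1)j}/u_j<\infty$, and for large $j$ we have $u_j\ge1$ and $\Theta_j(u_j)\le\varepsilon$. Take $\alpha_i=\sup_{v\ge1}f_i(u_jv)/v$. Considering $V\le u_j$ and $V>u_j$ separately, we see that $f_i(V)\le\alpha_i(1+V/u_j)$ for all $V\ge0$. Therefore

$$\sum_{i\in I_j}f_i(V_{i,\mathbf n})\le\varepsilon+u_j^{-1}\sum_{i\in I_j}\alpha_iV_{i,\mathbf n}.$$

By (4.1) with $y=\varepsilon u_j$ and the Borel-Cantelli lemma, the right side is a.s. at most $2\varepsilon$ for all large $j$, uniformly in $\mathbf n$. As $2\varepsilon<1$, the truncation in $f_i$ is then inactive. □

*Proof of Theorem 3.1.* Almost surely, $S_{\mathbf n}=S$ wherever $S$ is 0 or 1. By Lemma 2.1, Assumptions (3.2) and dominated convergence, the integral of $[\psi(S)-\psi(S_{\mathbf n})]^+$ tends to 0 a.s. So the strong law is equivalent to

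$$D_{\mathbf n}:=\int_0^\infty[\psi(S_{\mathbf n})-\psi(S)]^+dx\to0\quad\text{a.s.}\tag{4.2}$$

Steps (a)–(d) prove sufficiency, and steps (e)–(g) prove necessity.

(a) *Reduction to boundedly many blocks, and the case $\mathbf m\ne\mathbf 1$.* Put $n'=[N^{1/3}]$. By Lemma 2.1, eventually

$$S_{\mathbf n}\le S+1/n'\le S+\sqrt{S/n'}\quad\text{on }\{S\ge1/n'\}.$$

This set contributes at most $\rho(n')$ to $D_{\mathbf n}$, which tends to 0 by (F).

Let $\kappa=B\sum m_a+2$. The probability that samples of size $[N^B]$ produce a kernel value above $x_{\lceil\kappa\log_2N\rceil}$ is at most $N^{-2}$. So a.s., for large $N$, the only intervals $[x_i,x_{i+1})$ left to consider are those with

$$\tfrac14\log_2N\le i\le\kappa\log_2N.\tag{4.3}$$

These indices lie in a bounded number of blocks $I_j$. For each such block $\max n_a\le2^{\ell_j}$, and $j\to\infty$ with $N$.

Under (G$_c$), take $V_{i,\mathbf n}=2^iS_{\mathbf n}(x_i)$. Lemma 2.2 gives (4.1) with $d=c$. Since $S_{\mathbf n}(x)\le2^{-i}V_{i,\mathbf n}$ on $[x_i,x_{i+1})$, Lemma 4.1 yields (4.2). This proves sufficiency in (i).

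(b) *Disjoint hits in degree $\mathbf 1$.* Assume (M$_c$), fix $\varepsilon>0$, and put

$$y_k=\varepsilon/\psi(2^{-k}),\qquad a_k=2^kS(y_k),\qquad b_k=2^{-k}+\sum_{r=0}^k2^{-r}a_{k-r}.$$

Then $\sum k^{c-1}b_k<\infty$, and $2^kS(y_{k-r})\le4^rb_k$ for $0\le r\le k$. Let $l=l_k$ be the largest even integer with $2^{4l}b_k\le1$. Then $l\to\infty$, $l\le k/4$ and $2^{-4l}\le2^8b_k$. Put $i_k=k-l+c+4$.

Round the coordinates of $\mathbf n$ up to powers of 2, obtaining $\mathbf n^*$ with $|\mathbf n^*|=2^k$. We claim that a.s., for large $k$,

$$R_{\mathbf n^*}(y_{k-c-1})=0,\qquad R_{\mathbf n^*}(y_{k-l})\le1,\qquad R_{\mathbf n^*}(x_i)\le2^{k-i+3}\quad(0\le i\le i_k).\tag{4.4}$$

By (2.1), these three statements fail with probabilities at most

$$4^{c+1}b_k,\qquad(4^lb_k)^2\le b_k,\qquad 2\cdot2^{-2^{l-c-1}}=O(b_k),$$

respectively. There are at most $(k+1)^{c-1}$ vectors $\mathbf n^*$ for each $k$, so the claim follows from the Borel-Cantelli lemma.

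Recall that $|\mathbf n|\ge2^{k-c}$. By (4.4), the quantity $2R_{\mathbf n}(x)/|\mathbf n|$ is at most $2^{l-k}$ for $x\ge x_{i_k}$, at most $2^{c+1-k}$ for $x\ge y_{k-l}$, and zero for $x\ge y_{k-c-1}$. Splitting the integral at $y_{k-l}$ and using the definition of $y_k$, we get

$$\int_{x_{i_k}}^\infty\psi\big(2R_{\mathbf n}(x)/|\mathbf n|\big)\,dx\le2\varepsilon.\tag{4.5}$$

(c) *Degree $\mathbf 1$ with $c\ge2$.* For $i\in I_j$, use Lemma 2.3 with $\ell=\ell_j$ and set

$$V_{i,\mathbf n}=2^{c+4}+2^{i+1}Y_{\mathbf n}(x_i).$$

By (2.3), condition (4.1) holds with $d=c-1$. For $x\in[x_i,x_{i+1})$, relations (2.2) and (4.4) give

$$\psi(S_{\mathbf n}(x))\le\psi(2^{-i}V_{i,\mathbf n})+1\{i\ge i_k\}\,\psi\big(2R_{\mathbf n}(x)/|\mathbf n|\big).$$

Integrate over the intervals (4.3). Lemma 4.1 and (4.5) show that $\limsup D_{\mathbf n}\le2\varepsilon$ a.s.

(d) *The case $c=m=1$.* Here $R_n=nS_n$ and $2^{k-1}<n\le2^k$, so (4.5) covers $x\ge x_{i_k}$. Put $z_r=2^{r+(l-6)/2}$ for $r\ge0$. On the remaining range, $2^kS(x)>z_0^2$.

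Write $S_n=U_n\circ S$, where $U_n$ is a uniform empirical df. Chernoff's bound, combined with Doob's inequality for the reverse martingale $U_n(t)$, gives

$$P\Big\{\sup_{n\ge2^{k-1}}U_n(t)>t+z\sqrt{2^{-k}t}\Big\}\le e^{-z^2/6},\qquad 0<z\le\sqrt{2^kt}.\tag{4.6}$$

Apply this with $z=\frac14\sqrt{2^kt}$ at the points $t=(6/5)^r2^{-k}z_0^2\le1$, and use monotonicity between them. Outside an event of probability $O(2^{-4l})=O(b_k)$, we obtain $U_n(t)\le3t/2$ for all $t\ge2^{-k}z_0^2$ and all $n\ge2^{k-1}$. Thus a.s., for large $k$ and all $x<x_{i_k}$,

$$Z(x):=\sup_{n\ge2^{k-1}}\frac{S_n(x)-S(x)}{\sqrt{2^{-k}S(x)}}\le\tfrac12\sqrt{2^kS(x)}.$$

Define

$$g_r=\big[\psi(S+z_r\sqrt{2^{-k}S})-\psi(S)\big]\,1\{2^kS\ge z_r^2\}.$$

The integral of $g_r$ is $\rho(2^k/z_r^2)$ if $z_r^2\le2^k$, and is zero otherwise. If $z_r<Z\le z_{r+1}$, then $z_{r+1}^2\le4Z^2\le2^kS$. Hence, for $x<x_{i_k}$,

$$[\psi(S_n)-\psi(S)]^+\le g_0+\sum_{r\ge0}g_{r+1}1\{Z>z_r\}.$$

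By (F), $\int g_0\,dx=\rho(2^{k-l+6})\to0$. Each $\rho(n)$ is finite, so (F) also gives $\sup_n\rho(n)<\infty$. By (4.6), the integral of the sum has expectation at most

$$\sup_n\rho(n)\sum_re^{-z_r^2/6}=O(b_k).$$

These expectations are summable in $k$, so that integral tends to 0 a.s. Again $\limsup D_n\le2\varepsilon$. Since $\varepsilon$ is arbitrary, sufficiency in (ii) follows.

(e) *Necessity of* (F). Let the kernel depend on one argument only, and take $\mathbf n=(n,\dots,n)$. Then $nS_{\mathbf n}(x)$ is binomial. There is $\gamma_0>0$ with

$$P\{\mathrm{Bin}(n,t)\ge nt+\sqrt{nt}\}\ge\gamma_0,\qquad 1/n\le t\le1/2.$$

Indeed, along a sequence with $nt\to\infty$ the probability stays away from 0 by the central limit theorem. If $nt\le M$, it is at least $P\{\mathrm{Bin}(n,1/n)\ge\min(n,\lceil2M\rceil)\}$, which also stays away from 0.

Let $\rho'(n)$ be the part of $\rho(n)$ coming from $\{S\le1/2\}$. Restrict this integral further to those $x$ with $S_{\mathbf n}\ge S+\sqrt{S/n}$. The resulting r.v. is at most $\min(D_{\mathbf n},\rho'(n))$ and has mean at least $\gamma_0\rho'(n)$. Therefore

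$$P\{D_{\mathbf n}\ge\gamma_0\rho'(n)/2\}\ge\gamma_0/2,$$

and (4.2) forces $\rho'(n)\to0$. The remaining part of $\rho(n)$ tends to 0 by bounded convergence.

(f) *Necessity of* (M$_c$). Suppose that the series diverges for some $\varepsilon$. Then the $y_k$ of step (b) are finite and tend to infinity. Use the kernel with values $H^{-1}(\xi_{\mathbf n})$, where $\xi_{\mathbf n}$ is as in Remark 2.1(iii). By Lemma 2.4 and pairwise independence, a.s. infinitely many $\mathbf n\in\mathcal N$ satisfy $H^{-1}(\xi_{\mathbf n})>y_k$, where $2^{k-1}<|\mathbf n|\le2^k$. For these $\mathbf n$ we have $S_{\mathbf n}\ge2^{-k}$ on $[0,y_k]$, so

$$D_{\mathbf n}\ge\int_{y_k/2}^{y_k}[\psi(2^{-k})-\psi(S)]\,dx=\varepsilon/2-o(1).$$

Hence (4.2) fails.

(g) *Necessity of* (G$_d$). If $\mathbf m\ne\mathbf 1$, put $d=c$ and number the samples so that $m_c\ge2$. If $\mathbf m=\mathbf 1$ and $c\ge2$, put $d=c-1$. Suppose that the series in (G$_d$) diverges for some $\varepsilon$, which we may take less than 1.

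*Choice of levels.* Put $u_j=2u_j(\varepsilon)$ and $\mathcal J=\{j\ge j_0:u_j\le2^{dj}\}$, with $j_0$ large. The omitted terms of the series are summable, so

$$\sum_{j\in\mathcal J}2^{(d-1)j}/u_j=\infty.\tag{4.7}$$

For $j\in\mathcal J$ we have $\Theta_j(u_j)>\varepsilon$. Choose $v_i\ge1$ with $\sum_{i\in I_j}f_i(u_jv_i)/v_i>\varepsilon$. Discard the indices with $v_i>4^j$, which contribute at most $2^{-j}\le\varepsilon/2$. Cut $[2^j,2^{j+1})$ into $Q=\lceil7Bd\rceil$ equal intervals, and put $\delta=\varepsilon/(4Q)$. In one of these intervals the remaining indices form a set $I_j'$ with

$$\sum_{i\in I_j'}f_i(u_jv_i)/v_i\ge2\delta.$$

Let $\beta_j=\min I_j'$, and define for $i\in I_j'$

$$M_j=2^{\beta_j-(d+2)j-1},\qquad s_i=u_jv_i2^{-i},\qquad r_i=2M_js_i.$$

Our choices imply

$$2^{-(d+2)j-2^j/Q}\le r_i\le1,\qquad M_j/2\ge2^{2^{j-1}}.\tag{4.8}$$

Form a random subset $A$ of $I_j'$ by including each $i$ independently with probability $1/v_i$. Call $A$ *good* if $W=\sum_{i\in A}f_i(u_jv_i)$ is at least $\delta$. Since $EW\ge2\delta$ and $\operatorname{Var}W\le EW$, the Paley-Zygmund inequality gives

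$$P\{A\text{ is good}\}\ge\frac{EW}{4(1+EW)}\ge\frac\delta4.\tag{4.9}$$

*The kernel.* Each observation carries independent uniform coordinates $\xi$ and $\eta$. The kernel adds, modulo 1, the $\xi$-coordinates of one argument from each of the first $d$ samples. A fixed measurable map converts this uniform variable into a label. With probability $p_j=1/(8M_ju_j)$ the label is a pair $(j,A)$, where $j\in\mathcal J$ and $A$ has the distribution just described. With the remaining probability the label is just $A=\emptyset$. This is possible because $\sum p_j\le1$ for large $j_0$.

The kernel reads $\eta$ from a further argument in sample $c$. Such an argument is available in both cases. Set

$$h_0=\max\{x_{i+1}:\ i\in A,\ \eta\le r_i\},\qquad\max\emptyset=0.$$

For $i\in I_j'$,

$$P\{i\in A,\ \eta\le r_i\}=p_jr_i/v_i=2^{-i-2}.$$

Thus, for any $i\ge0$ and $x\in[x_i,x_{i+1})$, we have $P\{h_0>x\}\le2^{-i-1}<S(x)$. Also $h_0\le x$ whenever $S(x)=0$. By Remark 2.1(ii), there is a kernel $h\ge h_0$ of the same degree with df $H$.

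*Failure of the strong law.* For $(n_1,\dots,n_d)$ in the $d$-dimensional version of $\mathcal N$, consider the event that the observations with these indices yield a label $(j,A)$ for which $A$ is good and

$$M_j/2<n_1\cdots n_d\le M_j.$$

These events are pairwise independent. By Lemma 2.4, (4.8) and (4.9), the sum of their probabilities is at least a positive multiple of (4.7). So infinitely many of them occur a.s., and along these $j\to\infty$. If $d=c-1$, put $n_c=n_d$. In both cases $\mathbf n\in\mathcal N$.

On such an event, a fraction at least $1/M_j$ of the kernel evaluations in $H_{\mathbf n}$ take their label from the indices $n_1,\dots,n_d$. In these evaluations $\eta$ runs through the first $n_d-1$ observations of sample $c$ if $d=c$, and through the first $n_d$ otherwise. By (4.8), $n_d\ge2^{2^j/(2Bd)}$. By Lemma 2.1, the empirical df of these $\eta$'s eventually differs from the uniform df by at most

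$$2n_d^{-1/3}\le2^{1-2^j/(6Bd)}\le r_i/2,\qquad i\in I_j'.$$

The last inequality holds for large $j$, by (4.8) and $Q\ge7Bd$. It follows that $S_{\mathbf n}(x)\ge r_i/(2M_j)=s_i$ for $i\in A$ and $x<x_{i+1}$. Consequently

$$D_{\mathbf n}\ge\sum_{i\in A}w_i\psi(s_i)-\int_{x_{2^j}}^\infty\psi(S)\,dx\ge\delta-o(1)$$

for infinitely many $\mathbf n\in\mathcal N$. So (4.2) fails in this model. □

The simpler condition (3.7) has an exact meaning of its own. For $c=1$ it is what is needed when only the ergodic theorem is available, which is the setting of Gilat and Helmers (1997).

**Theorem 4.1.** *Let Assumptions (3.2) hold.*

(i) *Under (3.7), $L(H_{\mathbf n})\to L(H)$ a.s. as $N\to\infty$ in every model for $H$, without the restriction (1.1).*

(ii) *Let $F_n$ denote the ordinary empirical df. Then $L(F_n)\to L(H)$ a.s. for every stationary ergodic sequence with marginal $H$ if and only if $\sum\theta_i<\infty$.*

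*Proof.* (i) Sen (1977) proved that a $c$-sample U-statistic with kernel $\Phi$ converges a.s. to its mean as $N\to\infty$ if $E|\Phi|(\log^+|\Phi|)^{c-1}<\infty$. Take

$$\Phi=\sum_{i\ge i_0}\theta_i2^i1\{h>x_i\}.$$

With $\nu=\#\{i\ge0:h>x_i\}$, we have $\Phi\le2^\nu$ and $P\{\nu>i\}\le2^{-i}$. So the moment condition follows from (3.7). Since $f_i(v)\le\theta_i(1+v)$, we obtain a.s.

$$\limsup_{N\to\infty}\sum_{i\ge i_0}f_i\big(2^iS_{\mathbf n}(x_i)\big)\le2\sum_{i\ge i_0}\theta_i.$$

For large $i_0$ the right side is less than 1, and it then also bounds $\limsup\int_{x_{i_0}}^\infty\psi(S_{\mathbf n})\,dx$. On $[0,x_{i_0})$, use Sen's theorem for indicator kernels and bounded convergence. Finally let $i_0\to\infty$.

(ii) Sufficiency follows in the same way from Birkhoff's theorem.

Suppose that $\sum\theta_i=\infty$, and choose $v_i\ge1$ with $\sum f_i(v_i)/v_i=\infty$. Discarding the indices with $v_i>2^{i-1}$ preserves divergence, so we may assume $s_i:=v_i2^{-i}\le1/2$. Divide the remaining indices into consecutive finite blocks, on each of which $\sum f_i(v_i)/v_i\ge2$. In the $j$-th block form a random set $A$ as in step (g), and call it good if $\sum_{i\in A}f_i(v_i)\ge1$. As in (4.9), this has probability at least $1/6$.

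Choose even integers $M_j$ with $M_{j+1}\ge2M_j$ and with $M_js_i\ge1$ throughout the $j$-th block. Put $r_i=\lceil2M_js_i\rceil\le3M_js_i$. Give the times $t\in\mathbb Z$ i.i.d. labels. A label is $(j,A_t)$ with probability $1/(12M_j)$, and otherwise $A_t=\emptyset$. Define

$$X_t^0=\sup\{x_{i+1}:\ i\in A_{t'}\text{ for some }t-r_i<t'\le t\},\qquad\sup\emptyset=0.$$

The index $i$ contributes with probability at most $r_i/(12M_jv_i)\le2^{-i-2}$. So, as in step (g), $P\{X_t^0>x\}\le S(x)$. The transformation of Remark 2.1(ii), with i.i.d. $\zeta_t$, gives $X_t\ge X_t^0$ with marginal $H$. This sequence is a stationary function of an i.i.d. sequence, and hence ergodic.

By the second Borel-Cantelli lemma, a.s. for infinitely many $j$ a good label $(j,A)$ occurs at some time in $(M_j/2,M_j]$. For $n=2M_j$ we then have $1-F_n(x)\ge s_i$ whenever $i\in A$ and $x<x_{i+1}$. The final estimate of step (g) gives $\limsup L(F_n)\ge L(H)+1$. □

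*Remark 4.1.* (i) The ergodic condition is strictly stronger than those of Theorem 3.1 with $c=1$. In Example 3.2 take $t_l=2^{-2^l}$ instead. Then (3.2) and (F) still hold, and $\Theta_l(u)\le1/l+u2^{-2^{l-1}}$, so (G$_1$) holds. However, $\theta_{2^l}\ge1/(4l)$.

(ii) The conditions of Theorem 3.1 remain necessary when (1.1) is dropped. For $c\ge2$ and unrestricted sample sizes, we have proved sufficiency only under (3.7).

(iii) We have not used the weighted multi-sample Glivenko-Cantelli statement of HJS (their Theorem 2.2\*), which needs a stronger hypothesis than $\int_0^1 dt/q(t)<\infty$. Take $c=2$ and the uniform kernel $\xi_{\mathbf n}$. The array $\mathcal N$ satisfies their Condition A. As in step (f), a.s. $H_{\mathbf n}(2^{-k}k^{-2})\ge2^{-k}$ for infinitely many $\mathbf n\in\mathcal N$, where $2^{k-1}<|\mathbf n|\le2^k$. The weighted discrepancy is therefore unbounded when $q(t)\sim t\log^{3/2}(1/t)$ at 0.
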